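# Reaching Kernel Fixed Points: The Global Dynamics of Infinite Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel of a deep, infinitely wide multi-layer perceptron (MLP) is found by iterating a map on two norms and a correlation. Existing convergence theorems for this map assume a contraction, start the norms at a common fixed point, or restrict the activation. We remove these assumptions. Firstly, for every polynomially bounded activation and all weight and bias variances, every bounded orbit of the kernel converges, apart from one explicit family of sign oscillations. We identify the limit and give a necessary and sufficient condition for a unique fixed point. Secondly, allowing the norms to vanish or explode, we show that a single series decides whether the kernel forgets the angle between its inputs. When the series diverges, the neural tangent kernel forgets the angle too. For a class containing the usual activations, the normalised kernel converges for all inputs and hyperparameters, although this fails for some Lipschitz activations. We deduce exactly when GELU and ELU networks retain the input angle at infinite depth.

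## 1 Background — Deep kernels as a dynamical system

An MLP with independent centred Gaussian parameters tends to a Gaussian process (GP) as its width grows (Neal 1995; Lee et al. 2018). This section fixes notation for the covariance of that process. Our results are summarised in §2.

Let $\psi$ be the activation, $\sigma_w^2>0$ the weight variance and $\sigma_b^2\ge0$ the bias variance. Write $\Psi=(\sigma_b,\sigma_w\psi):\mathbb R\to\mathbb R^2$. Let $Z,Z_1,Z_2$ be standard Gaussians with $\mathbb E[Z_1Z_2]=\rho$, and set
$$
v(s)=\sqrt{\mathbb E|\Psi(sZ)|^2},\qquad F_{s,t}(\rho)=\frac{\mathbb E\langle\Psi(sZ_1),\Psi(tZ_2)\rangle}{v(s)v(t)} .
$$
The kernel starts from $k^{(0)}(\mathbf x,\mathbf x')=\sigma_w^2\mathbf x^\top\mathbf x'+\sigma_b^2$. In layer $l$ it is described by the *norms* $s_l=k^{(l)}(\mathbf x,\mathbf x)^{1/2}$ and $t_l=k^{(l)}(\mathbf x',\mathbf x')^{1/2}$ and the *normalised kernel* $\rho_l=k^{(l)}(\mathbf x,\mathbf x')/(s_lt_l)$. Each layer applies
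$$
\mathbf g(s,t,\rho)=\big(v(s),v(t),F_{s,t}(\rho)\big)\quad\text{on}\quad\mathcal S=(0,\infty)^2\times[-1,1].
$$

**Definition 1.** An *orbit* is a sequence $(s_l,t_l,\rho_l)=\mathbf g^l(s_0,t_0,\rho_0)$. It is *collinear* if $|\rho_l|=1$ for every $l$.

A collinear orbit requires identical inputs if $\sigma_b>0$, and parallel inputs if $\sigma_b=0$.

Throughout, **$\psi$ is measurable and $|\psi|$ is bounded by a polynomial**. We set aside two trivial cases. If $\Psi$ is almost everywhere constant, then $\rho_l=1$ for $l\ge1$. If $\Psi$ is almost everywhere linear, meaning $\sigma_b=0$ and $\psi(z)=az$, then $\rho_l=\rho_0$.

When $\psi'$ exists, the neural tangent kernel (NTK) of Jacot, Gabriel and Hongler (2018) is given by $T^{(0)}=k^{(0)}$ and
$$
T^{(l+1)}=\sigma_w^2\,\mathbb E[\psi'(s_lZ_1)\psi'(t_lZ_2)]\,T^{(l)}+k^{(l+1)},\qquad \mathbb E[Z_1Z_2]=\rho_l. \tag{1}
$$

## 2 Contributions and motivation

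Tsuchida et al. (2021, Theorem 6 and Corollaries 7–8) compute the eigenvalues of the Jacobian of the kernel map. At a fixed point these are $\lambda_1=v'(s)$, $\lambda_2=v'(t)$ and $\lambda_3=F_{s,t}'(\rho)$. They derive sufficient conditions for a unique fixed point by a contraction argument, assuming either a homogeneous activation or norms frozen at a common fixed point. Under the same growth assumption on $\psi$, we make three advances.

1. We prove global convergence. The norms always have limits in $[0,\infty]$ (Theorem 4), and bounded kernels converge outside one explicit exception (Theorem 5). The sufficient conditions for a unique fixed point become a necessary and sufficient one (Corollary 6).
2. We treat vanishing and exploding norms. Theorem 8 determines, for every activation, when the input angle is forgotten. Theorem 10 gives the limit for a class containing the usual activations.
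3. We prove corresponding results for the NTK (Theorem 14), for which Tsuchida et al. give a sketch.

### 2.1 Why the norms should be left free

The ordered and chaotic phases of the correlation were described by Poole et al. (2016) and Schoenholz et al. (2017). Hayou, Doucet and Rousseau (2019) prove joint convergence under a contraction condition, and otherwise approximate $F_{s_l,t_l}$ by its limit.

The closest theorem for general activations is due to Joudaki and Hofmann (2024); see also Liang and Tran-Bach (2022). It shows that the correlation has a globally attracting fixed point when *both norms start at the same fixed point of $v$*.

That hypothesis hides much of the dynamics. Wolinski and Arbel (2022) construct an activation for which $v$ has infinitely many stable fixed points, and we shall see that the GELU can have more than one. For the GELU without bias, the norm-preserving fixed point is unstable, and an arbitrarily small rescaling of the inputs changes the limiting correlation.

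Vanishing norms are studied perturbatively by Roberts, Yaida and Hanin (2022). They are also treated by Combette, Pustelnik and Venaille (2026), for bounded differentiable activations satisfying further hypotheses. The latter authors find that the correlation keeps its dependence on the inputs in this regime, provided that $\psi''(0)=0$ at the critical weight variance. They also find that the critical NTK becomes proportional to the limiting correlation. Theorems 8 and 14 extend these phenomena to general activations and supply a converse.

### 2.2 Borrowed tools

The Hermite expansion of the kernel comes from Daniely, Frostig and Singer (2016). We combine it with the iteration theory of holomorphic maps.

Christodoulou and Short (2021) show that an interior attracting point is stable under convergent perturbations, and that summable perturbations of the identity have non-constant limits. The interior case of Lemma 3 and part (b) of Theorem 8 adapt their results. Series tests for constant limits, stated in terms of hyperbolic distortion, appear in Benini et al. (2022) and Abate and Short (2025).

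For general holomorphic maps, a boundary attracting point is not stable under perturbation (Abate and Christodoulou 2022). We obtain stronger conclusions because the absolute values of the Taylor coefficients of a kernel map sum to at most one.

## 3 Kernel maps as power series

Let $H_k$ be the orthonormal Hermite polynomials and put $u_k(s)=\mathbb E[\Psi(sZ)H_k(Z)]/v(s)\in\mathbb R^2$. Parseval's identity and Mehler's formula give
$$
\sum_k|u_k(s)|^2=1,\qquad F_{s,t}(\rho)=\sum_k\langle u_k(s),u_k(t)\rangle\rho^k. \tag{2}
$$
For a real power series $f=\sum f_kz^k$, let $\|f\|=\sum|f_k|$ and $\mathcal W=\{f:\|f\|\le1\}$. By Cauchy–Schwarz, $F_{s,t}\in\mathcal W$. Its coefficients can be negative when $s\neq t$.

Let $\mathbb D$ be the open unit disc, and let $d(x,y)=|\operatorname{artanh}x-\operatorname{artanh}y|$ be the hyperbolic distance on $(-1,1)$. We use three standard facts.

- The norm is submultiplicative, so $\|f\circ h\|\le\|f\|$ whenever $h\in\mathcal W$.
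- Every sequence in $\mathcal W$ has a subsequence converging coefficientwise, and hence locally uniformly on $\mathbb D$, to an element of $\mathcal W$.
- Every $f\in\mathcal W$ other than the constants $\pm1$ maps $\mathbb D$ into itself. The Schwarz–Pick lemma gives $d(f(x),f(y))\le d(x,y)$. Unless $f$ is an automorphism of $\mathbb D$, this is strict for $x\ne y$, and $|f'|<1$ at a fixed point in $\mathbb D$.

The real automorphisms $\pm(z-a)/(1-az)$ have norm $1+2|a|$. Hence the only automorphisms in $\mathcal W$ are $\pm\mathrm{id}$. Since $\Psi$ is neither constant nor linear, $|u_0(s)|<1$ and $|u_1(s)|<1$. Thus $F_{s,t}$ maps $\mathbb D$ into itself and is not $\pm\mathrm{id}$. In particular, an orbit that is not collinear has $|\rho_l|<1$ for all large $l$.

Moving $s$ into the Gaussian density shows that $v$ and each $u_k$ are smooth. As $(u_k(s))_k$ has constant length, it is continuous in $\ell^2$. So $(s,t)\mapsto F_{s,t}$ is continuous in $\|\cdot\|$.

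**Proposition 2.** *Each $f\in\mathcal W\setminus\{\pm\mathrm{id}\}$ falls in exactly one of the following cases, which define a point $\tau=\tau(f)$.*

1. *$f$ has a fixed point $\tau\in(-1,1)$. It is the only one there, and $|f'(\tau)|<1$.*
2. *$f(x)>x$ on $[-1,1)$. The coefficients of $f$ are nonnegative and sum to one, $f'(1)\le1$, and we set $\tau=1$.*
3. *The map $x\mapsto-f(-x)$ is in case 2, and we set $\tau=-1$.*

*Proof.* If there is a fixed point in $(-1,1)$, apply Schwarz–Pick. Otherwise $f(x)-x$ has constant sign there, and by symmetry we take it positive. Then $f(1)=1$, which forces the coefficients to be nonnegative with sum one. Also $f(-1)\ge2f(0)-1>-1$ and $f'(1)=\lim_{x\uparrow1}(1-f(x))/(1-x)\le1$. ∎

The point $\tau(f)$ is the Denjoy–Wolff point of $f$. It remains attracting under arbitrarily slowly convergent perturbations, as we prove in Appendix A.

**Lemma 3.** *Let $f_l\in\mathcal W$ converge coefficientwise to $f\ne\pm\mathrm{id}$, and let $\gamma_l\in[0,1]$ satisfy $\sum\gamma_l=\infty$. If $\rho_l\in(-1,1)$ and*
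$$\rho_{l+1}=(1-\gamma_l)\rho_l+\gamma_lf_l(\rho_l)$$
*for all large $l$, then $\rho_l\to\tau(f)$.*

## 4 Fixed point analysis

We first treat the norms (§4.1), then orbits whose norms have finite positive limits (§4.2), and then all orbits (§4.3 and §4.4). Along an orbit, we write $F_l=F_{s_l,t_l}$.

### 4.1 Warm-up — the norms always converge

The map $v$ need not be monotone, so one might expect cycles or chaos. They are excluded because $v$ cannot decrease quickly. The argument is a quantitative relative of Coppel's (1955) theorem on interval maps without two-cycles.

**Theorem 4.** *For every $s_0>0$, the sequence $s_l$ has a limit $s_*\in[0,\infty]$. A finite positive limit is a fixed point of $v$. At every positive fixed point, $\lambda_1>-1/2$.*

*Proof.* The function
$$s\,v(s)^2=\frac1{\sqrt{2\pi}}\int|\Psi(z)|^2e^{-z^2/(2s^2)}\,dz$$
has a strictly positive derivative. Hence $\beta(\xi)=\log v(e^\xi)$ satisfies $\beta'>-1/2$, which gives the last claim.

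Let $\xi_l=\log s_l$. We may assume that consecutive terms differ, since otherwise the sequence is eventually constant. Call $n$ a *turn* if $\xi_n-\xi_{n-1}$ and $\xi_{n+1}-\xi_n$ have opposite signs. With finitely many turns, the sequence is eventually monotone.

Otherwise, let $n<n'$ be consecutive turns. Suppose $\delta=\xi_n-\xi_{n-1}>0$; the other sign is symmetric. The sequence decreases from $n$ to $n'$. If $n\le j<n'$ and $\xi_j\ge\xi_n-\delta/2$, then $0<\xi_j-\xi_{n-1}\le\delta$, and so
$$\xi_{j+1}=\beta(\xi_j)\ge\beta(\xi_{n-1})-\delta/2=\xi_n-\delta/2 .$$
By induction, $|\xi_{n'}-\xi_n|\le\delta/2$. Each monotone run therefore covers at most half the distance covered by the previous one, and $\xi_l$ converges. Continuity of $v$ gives the second claim. ∎

From now on, $s_*$ and $t_*$ denote the limiting norms.

### 4.2 General convergence theorem

**Theorem 5.** *Suppose $s_*,t_*\in(0,\infty)$.*

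*(a) If the orbit is not collinear, it converges to the fixed point $\big(s_*,t_*,\tau(F_{s_*,t_*})\big)$ of $\mathbf g$.*

*(b) If it is collinear, then $\rho_l$ is eventually constant or eventually alternates between $1$ and $-1$. Alternation requires $\sigma_b=0$ and, for some $c>0$,*
$$\psi(-z)=-\psi(z),\qquad\psi(cz)=-c\,\psi(z)\qquad\text{almost everywhere.}$$

*Apart from this alternation, $k^{(l)}(\mathbf x,\mathbf x')$ converges along every orbit with bounded norms.*

*Proof.* Put $F=F_{s_*,t_*}$, so that $\|F_l-F\|\to0$. Part (a) is Lemma 3 with $\gamma_l=1$.

In (b), the differences $\rho_{l+1}-F(\rho_l)$ take finitely many values and tend to zero, so they eventually vanish. Thus $\rho_l$ is eventually constant, unless it alternates and $F(\pm1)=\mp1$. In that case, equality in Cauchy–Schwarz gives $\Psi(\pm cz)=\mp c\,\Psi(z)$ almost everywhere, with $c=t_*/s_*$. This implies the stated conditions.

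The only other bounded orbits have $s_*t_*=0$, and then $|k^{(l)}|\le s_lt_l\to0$. ∎

To locate the limit, define $\chi(s)=\sum_kk|u_k(s)|^2\in(0,\infty]$. At a fixed point of $v$, and for $\psi$ as in §5, this is the familiar quantity $\sigma_w^2\mathbb E[\psi'(sZ)^2]$.

**Corollary 6.** *Let $s,t>0$ be fixed points of $v$, and let $\tau=\tau(F_{s,t})$.*

*(a) If $s=t$, then $\tau=1$ when $\chi(s)\le1$ and $\tau\in[0,1)$ when $\chi(s)>1$. Moreover, $\tau=0$ exactly when $u_0(s)=0$.*

*(b) If $s\ne t$, then $|\tau|<1$ unless $\sigma_b=0$ and $\psi(cz)=c\,\psi(z)$ almost everywhere for one of $c=\pm t/s$.*

*(c) The map $\mathbf g$ has a unique fixed point in $\mathcal S$ if and only if $v$ has a unique positive fixed point $s$ and $\chi(s)\le1$.*

*Proof.* (a) Let $f=F_{s,s}$. The quotient
$$\frac{1-f(x)}{1-x}=\sum_{k\ge1}f_k(1+x+\dots+x^{k-1})$$
is at most $\chi(s)$ on $(-1,1)$ and tends to $\chi(s)$ as $x\uparrow1$.

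If $\chi(s)\le1$, the quotient is less than one. Indeed, either some $f_k>0$ with $k\ge2$ makes the bound strict, or the quotient equals $f_1<1$. So $f$ is in case 2 of Proposition 2.

If $\chi(s)>1$, then $f(x)<x$ just below $1$, while $f(0)=|u_0(s)|^2\ge0$. The intermediate value theorem gives the remaining claims.

(b) If $\tau=\pm1$, equality in Cauchy–Schwarz gives $\Psi(cz)=c\Psi(z)$ with $c=\tau t/s\ne1$.

(c) Every positive fixed point $s$ of $v$ gives a fixed point $(s,s,1)$ of $\mathbf g$. By (a) and Proposition 2, there is another with the same norms exactly when $\chi(s)>1$. ∎

The Jacobian is therefore not needed to prove convergence. It controls the speed, and for this only its value at the limit matters (Appendix B).

**Proposition 7.** *In Theorem 5(a), let $\tau=\lim\rho_l$ and $\lambda=|F_{s_*,t_*}'(\tau)|$. If $|\tau|<1$, or if $\psi$ is as in §5, then*
$$\limsup_l|\rho_l-\tau|^{1/l}\le\max\{|v'(s_*)|,|v'(t_*)|,\lambda\}.$$
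*If $|\tau|<1$, $|\rho_0|<1$, $\lambda>0$ and the norms start at their limits, then $\delta_l=|\rho_l-\tau|/(1-\tau\rho_l)$ satisfies*
$$\delta_l\le\lambda^l\,\delta_0(1-\delta_0)^{-1-1/\lambda}\qquad\text{for all }l.$$

Linearisation at $\tau$ shows that the base $\lambda$ is optimal. For comparison, when the norms are equal and $\tau=0$, the global bound of Joudaki and Hofmann (2024, Theorem 1) has the larger base $1/(2-\lambda)$.

Theorem 5 also describes degenerate posteriors. Consider GP regression with positive noise variance, where all limiting norms are finite and positive and no two inputs have a collinear orbit. The limiting covariance between a test input and a training input depends only on their limiting norms. So the limiting posterior mean depends on the test input only through its limiting norm, whether or not $\mathbf g$ has a unique fixed point.

### 4.3 Forgetting the input angle

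We now allow any $s_*,t_*\in[0,\infty]$. Fix $s_0,t_0$ and put
$$G_{j,l}=F_{l-1}\circ\dots\circ F_j,\qquad G_{j,j}=\mathrm{id},\qquad G_l=G_{0,l},$$
so that $\rho_l=G_l(\rho_0)$. The share of $v(s)^2$ carried by the nonlinear part of $\Psi$, including its mean, is $\nu(s)=1-|u_1(s)|^2$. Define the *total nonlinearity*
$$\Lambda=\sum_{l\ge0}\big(\nu(s_l)+\nu(t_l)\big).$$
Let $p_l=F_l'(0)$, which is $\lambda_3$ evaluated at orthogonal signals. The first component of $u_1$ is zero, so $p_l^2=(1-\nu(s_l))(1-\nu(t_l))$. Consequently
$$
\tfrac12\big(\nu(s_l)+\nu(t_l)\big)\le1-|p_l|\le\nu(s_l)+\nu(t_l). \tag{3}
$$

**Theorem 8.** *(a) If $\Lambda=\infty$, then $G_l(x)-G_l(y)\to0$ for all $x,y\in(-1,1)$.*

*(b) If $\Lambda<\infty$, there are signs $e_l$ and a self-map $G\in\mathcal W$ of $\mathbb D$ with $\|e_lG_l-G\|\to0$. If $p_l>0$ for large $l$, we may take $e_l=1$ for large $l$. The limit $G$ is non-constant unless some $F_l$ is itself constant, which cannot happen if $s_0=t_0$.*

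The proof is in Appendix C. Since $\nu$ is positive and continuous, case (b) requires $s_*,t_*\in\{0,\infty\}$. Hence no activation, apart from the linear one set aside in §1, can keep the norms of order one and retain the input angle.

### 4.4 Vanishing and exploding norms

Theorem 8(a) does not assert that $\rho_l$ converges. For that, we need some control of $\psi$ at zero and infinity.

**Definition 9.** A *profile* of degree $\alpha\ge0$ is a nonzero function $h$ equal to $b_+z^\alpha$ for $z>0$ and $b_-|z|^\alpha$ for $z<0$. A function *has profile $h$* at $0$, or at $\infty$, if it equals $h(z)+o(|z|^\alpha)$ as $|z|$ tends to that point. We call $\psi$ *tame* if both of the following hold.

- For each $a\in\mathbb R$, the function $\psi(z)-az$ either vanishes near $0$ or has a profile at $0$.
- At infinity, $\psi$ either is $o(|z|)$ or has a profile that is not linear.

The first condition holds whenever $\psi$ agrees, on each side of $0$, with a function analytic at $0$. The ReLU, leaky ReLU, GELU, ELU, SELU, Swish, softplus, tanh, erf, sine and step activations are all tame.

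For tame $\psi$, Appendix D shows that $u_k(s_l)$ converges even when $s_*\in\{0,\infty\}$. The limit is
$$u_k(s_*)=\big(0,\;h_k/\|h\|_2\big),\qquad h_k=\mathbb E[h(Z)H_k(Z)],\quad \|h\|_2^2=\mathbb E[h(Z)^2],$$
where $h$ is the profile of $\psi$ at $s_*$. If $s_*=0$ and $\psi$ vanishes near $0$, the limit is $u_k(0)=0$. We use these limits in (2) to define $F_{s_*,t_*}$.

**Theorem 10.** *If $\psi$ is tame, then $\rho_l$ converges along every orbit, for all $\sigma_w$ and $\sigma_b$. For an orbit that is not collinear, the limit is as follows.*

*(a) It is $\tau(F_{s_*,t_*})$, unless $s_*=t_*=0$ and $\psi$ has a linear profile at $0$.*

*(b) In the remaining case, write $\psi(z)=az+r(z)$ with $r(z)=o(|z|)$ at $0$. If $\Lambda<\infty$, the limit is $G(\rho_0)$. If $\Lambda=\infty$, it is $\tau(R)$, where $R=0$ when $r$ vanishes near $0$, and*
$$R(\rho)=\frac{\sum_{k\ne1}h_k^2\rho^k}{\sum_{k\ne1}h_k^2}$$
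*when $r$ has profile $h$ at $0$.*

For instance, a quadratic remainder gives $R(\rho)=(1+2\rho^2)/3$, so the limit is $1/2$ whenever $\Lambda=\infty$. The same zero occurs in the correlation drift for smooth shaped activations in Li, Nica and Roy (2022).

Neither the exception in Theorem 5 nor the hypothesis of Theorem 10 can simply be dropped (Appendix E).

**Proposition 11.** *There is a Lipschitz activation for which $\mathbf g$ has an orbit of period two. There is another for which $\rho_l$ fails to converge whenever $s_0=t_0$ and $|\rho_0|<1$.*

#### Examples, ELU and GELU

The ELU equals $z$ for $z\ge0$ and $e^z-1$ for $z<0$. The GELU is $z\Phi(z)$, with $\Phi$ the standard Gaussian distribution function. The next two results assume $|\rho_0|<1$ and are proved in Appendix F.

**Corollary 12 (ELU).** *For each $\sigma_w^2\in(1,2)$ there is a threshold $\sigma_c>0$ such that the limits are as follows.*

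| Hyperparameters | $s_*=t_*$ | $\lim\rho_l$ |
|---|---|---|
| $\sigma_w^2\le1$, $\sigma_b=0$ | $0$ | $G(\rho_0)$, with $G$ non-constant |
| $\sigma_w^2\le1$, $\sigma_b>0$ | finite and positive | $1$ |
| $1<\sigma_w^2<2$, $\sigma_b<\sigma_c$ | finite and positive | a constant in $(0,1)$ |
| $1<\sigma_w^2<2$, $\sigma_b\ge\sigma_c$ | finite and positive | $1$ |
| $\sigma_w^2\ge2$ | $\infty$ | $1$ |

**Corollary 13 (GELU).** *Let $\sigma_b=0$. Put $s_c=\infty$ if $\sigma_w^2\le2$ and $s_c=0$ if $\sigma_w^2\ge4$. Otherwise, let $s_c$ be the unique positive fixed point of $v$. For $s_0\le t_0$, the limits are as follows.*

| Initial norms | $\lim\rho_l$ |
|---|---|
| $t_0<s_c$ | $G(\rho_0)$, with $G$ non-constant |
| $s_0<s_c\le t_0$ | $0$ |
| $s_0=s_c$ | a value in $(0,1)$, independent of $\rho_0$ |
| $s_0>s_c$ | $1$ |

*If $\sigma_b>0$, the limit depends only on $(s_*,t_*)$, and it lies in $(0,1)$ when $s_*\ne t_*$. Distinct finite limiting norms occur for a nonempty open set of hyperparameters.*

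The norm-preserving GELU and ELU kernels of Tsuchida et al. (2021) lie in the third rows of these tables. They have more than one fixed point, as those authors observed, but they still forget the input angle. The angle survives only in the first rows. There, the limiting normalised kernel is continuous and strictly positive definite on each sphere of inputs centred at the origin (Appendix F).

## 5 Extension to the neural tangent kernel

In this section, $\psi$ is locally absolutely continuous and $|\psi'|$ is bounded by a polynomial. For fixed $s_0,t_0$, regard
$$
\Theta_l=\frac{T^{(l)}(\mathbf x,\mathbf x')}{s_lt_l},\qquad N_l=\frac{T^{(l)}(\mathbf x,\mathbf x')}{\sqrt{T^{(l)}(\mathbf x,\mathbf x)\,T^{(l)}(\mathbf x',\mathbf x')}}
$$
as functions of $\rho_0$.

**Theorem 14.** *(a) If $\Lambda=\infty$, then $N_l(x)-N_l(y)\to0$ for all $x,y\in(-1,1)$.*

*(b) In the setting of Theorem 5(a), let $\tau=\lim\rho_l$ and $\lambda_3=F_{s_*,t_*}'(\tau)\in(-1,1]$. If $\lambda_3<1$, then $T^{(l)}\to s_*t_*\tau/(1-\lambda_3)$. If $\lambda_3=1$, then $|T^{(l)}|\to\infty$.*

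*(c) If $\Lambda<\infty$, then $e_l\Theta_l(x)/l\to G(x)$ for all $x\in(-1,1)$.*

The proof is in Appendix G. For a common limiting norm, part (b) agrees with the phase picture of Xiao, Pennington and Schoenholz (2020). Part (a) holds even when the norms explode or the correlations fail to converge.

## 6 Discussion and conclusion

The analyses of Poole et al. (2016), Tsuchida et al. (2021) and Joudaki and Hofmann (2024) describe depth through the fixed points of a single correlation map. Theorem 5 justifies that description for all non-collinear orbits with finite positive limiting norms, provided the map is allowed to involve two different norms. Theorem 8 adds that the number of fixed points does not decide whether the input angle survives. That is decided by the nonlinearity accumulated along the orbit.

Our results take the width to infinity before the depth, and we do not give rates when an eigenvalue equals one. Theorem 10 excludes activations with a linear profile at infinity, although Theorems 4, 5, 8 and 14 apply to them. Identifying their limits when $\Lambda=\infty$ and a norm explodes would require finer information about the tails.

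## References

- Abate, M.; and Christodoulou, A. 2022. Random iteration on hyperbolic Riemann surfaces. arXiv:2109.10029.
- Abate, M.; and Short, I. 2025. Iterated function systems of holomorphic maps. arXiv:2504.21124.
- Benini, A. M.; Evdoridou, V.; Fagella, N.; Rippon, P. J.; and Stallard, G. M. 2022. Classifying simply connected wandering domains. *Math. Ann.* 383.
- Christodoulou, A.; and Short, I. 2021. Stability of the Denjoy–Wolff theorem. arXiv:1907.09366.
- Combette, A.; Pustelnik, N.; and Venaille, A. 2026. Correlation flow governs learning at criticality. arXiv:2608.08350.
- Coppel, W. A. 1955. The solution of equations by iteration. *Proc. Cambridge Philos. Soc.* 51.
- Daniely, A.; Frostig, R.; and Singer, Y. 2016. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. *NeurIPS*.
- Hayou, S.; Doucet, A.; and Rousseau, J. 2019. On the impact of the activation function on deep neural networks training. *ICML*.
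- Jacot, A.; Gabriel, F.; and Hongler, C. 2018. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*.
- Joudaki, A.; and Hofmann, T. 2024. Emergence of globally attracting fixed points in deep neural networks with nonlinear activations. arXiv:2410.20107.
- Lee, J.; Bahri, Y.; Novak, R.; Schoenholz, S. S.; Pennington, J.; and Sohl-Dickstein, J. 2018. Deep neural networks as Gaussian processes. *ICLR*.
- Li, M. B.; Nica, M.; and Roy, D. M. 2022. The neural covariance SDE: Shaped infinite depth-and-width networks at initialization. *NeurIPS*.
- Liang, T.; and Tran-Bach, H. 2022. Mehler's formula, branching process, and compositional kernels of deep neural networks. *J. Amer. Statist. Assoc.* 117.
- Neal, R. M. 1995. *Bayesian learning for neural networks*. Ph.D. thesis, University of Toronto.
- Pommerenke, Ch. 1979. On the iteration of analytic functions in a halfplane, I. *J. London Math. Soc.* 19.
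- Poole, B.; Lahiri, S.; Raghu, M.; Sohl-Dickstein, J.; and Ganguli, S. 2016. Exponential expressivity in deep neural networks through transient chaos. *NeurIPS*.
- Roberts, D. A.; Yaida, S.; and Hanin, B. 2022. *The Principles of Deep Learning Theory*. Cambridge University Press.
- Schoenholz, S. S.; Gilmer, J.; Ganguli, S.; and Sohl-Dickstein, J. 2017. Deep information propagation. *ICLR*.
- Tsuchida, R.; Pearce, T.; van der Heide, C.; Roosta, F.; and Gallagher, M. 2021. Avoiding kernel fixed points: Computing with ELU and GELU infinite networks. *AAAI*. arXiv:2002.08517.
- Wolinski, P.; and Arbel, J. 2022. Gaussian pre-activations in neural networks: Myth or reality? arXiv:2205.12379.
- Xiao, L.; Pennington, J.; and Schoenholz, S. S. 2020. Disentangling trainability and generalization in deep neural networks. *ICML*.

## A Proof of Lemma 3

Write $\tau=\tau(f)$.

### A.1 $\tau=\pm1$

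By symmetry, take $\tau=1$. Since $\|f_l\|\le1=\|f\|$, coefficientwise convergence implies $\|f_l-f\|\to0$ by Scheffé's lemma.

Fix $\varepsilon\in(0,1)$ and put $J=[1-\varepsilon,1]$. Choose $c>0$ with $f(x)-x\ge2c$ on $[-1,1-\varepsilon]$. As $f$ is nondecreasing on $[0,1]$, we have $f\ge1-\varepsilon+2c$ on $J$.

Once $\|f_l-f\|\le c$, the map $f_l$ preserves $J$, and so does its convex combination with the identity. Outside $J$, we have $\rho_{l+1}-\rho_l\ge c\gamma_l$. Since $\sum\gamma_l=\infty$, the sequence enters $J$ and stays there.

### A.2 $|\tau|<1$

Fix $\varepsilon>0$ and put $J=\{x:d(x,\tau)\le\varepsilon\}$. The strict Schwarz–Pick inequality and uniform convergence on $J$ give $c>0$ such that $d(f_l(x),\tau)\le\varepsilon-c$ on $J$ for all large $l$. In particular, the update preserves $J$.

For $x\notin J$, let $x'$ be the nearest endpoint of $J$. Then
$$d(f_l(x),\tau)\le d(x,x')+\varepsilon-c=d(x,\tau)-c.$$
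The function
$$E(x)=e^{2d(x,\tau)}=\max\left\{\frac{(1+x)(1-\tau)}{(1-x)(1+\tau)},\ \frac{(1-x)(1+\tau)}{(1+x)(1-\tau)}\right\}$$
is convex on $(-1,1)$. So for large $l$ with $\rho_l\notin J$,
$$E(\rho_{l+1})\le\big(1-\gamma_l(1-e^{-2c})\big)E(\rho_l).$$
Since $E\ge1$ and $\sum\gamma_l=\infty$, the sequence enters $J$ and stays there. ∎

## B Proof of Proposition 7

The function $F_{s,t}(\rho)$ is locally Lipschitz in $(s,t)$, uniformly for $\rho$ near $\tau$. For $|\tau|<1$, this follows by differentiating the bivariate Gaussian density. For $\psi$ as in §5, it follows because $s\mapsto\Psi(sZ)$ is locally Lipschitz in $L^2$. Hence
$$|\rho_{l+1}-\tau|\le(\lambda+o(1))|\rho_l-\tau|+C\big(|s_l-s_*|+|t_l-t_*|\big).$$
Also $|s_{l+1}-s_*|\le(|v'(s_*)|+o(1))|s_l-s_*|$, and likewise for $t_l$. Iterating proves the first claim.

For the second, conjugate $F_{s_*,t_*}$ by $z\mapsto(z-\tau)/(1-\tau z)$. This gives a self-map $\varphi$ of $\mathbb D$ with $\varphi(0)=0$ and $|\varphi'(0)|=\lambda$. Schwarz–Pick applied to $\varphi(z)/z$ gives
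$$\delta_{l+1}\le B(\delta_l),\qquad B(x)=\frac{x(x+\lambda)}{1+\lambda x}.$$
The function $K(x)=x(1-x)^{-1-1/\lambda}$ is increasing on $[0,1)$. Since $1-B(x)=(1-x^2)/(1+\lambda x)$,
$$K(B(x))=\lambda K(x)\,\frac{(1+x/\lambda)(1+\lambda x)^{1/\lambda}}{(1+x)^{1+1/\lambda}}\le\lambda K(x).$$
The last step is the arithmetic–geometric mean inequality with weights $1$ and $1/\lambda$. Thus $\delta_l\le K(\delta_l)\le\lambda^lK(\delta_0)$. ∎

## C Proof of Theorem 8

By (3), $\Lambda$ is finite exactly when $\sum(1-|p_l|)$ is.

### C.1 $\Lambda=\infty$

Let $f,h\in\mathcal W$ be self-maps of $\mathbb D$. Since $|h_0|+|h_1|\le1$, for $k\ge2$ we have
$$k|h_0|^{k-1}|h_1|\le(1-1/k)^{k-1}\le\tfrac12.$$
Therefore $|(f\circ h)'(0)|\le|f_1||h_1|+\frac12(1-|f_1|)$. Induction on $l$ gives
$$
|G_{j,l}'(0)|\le\frac12+\frac12\prod_{i=j}^{l-1}|p_i|. \tag{4}
$$

Write $x_l=G_l(x)$ and $y_l=G_l(y)$, and suppose $x_l-y_l\not\to0$. Choose $l_1<l_2<\cdots$ with $x_{l_i}\to a$ and $y_{l_i}\to b\neq a$. The distances $d(x_l,y_l)$ are bounded by $d(x,y)$, so $a,b\in(-1,1)$.

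As $\sum(1-|p_l|)=\infty$, we may thin the sequence so that the product in (4) is at most $1/2$ for each block $G_{l_i,l_{i+1}}$. A subsequence of these blocks converges to some $f\in\mathcal W$ with $|f'(0)|\le3/4$. Locally uniform convergence gives $f(a)=a$ and $f(b)=b$. Thus $f\ne\pm\mathrm{id}$ has two fixed points in $(-1,1)$, contradicting Proposition 2.

### C.2 $\Lambda<\infty$

Choose $e_0=\pm1$ and set $e_{l+1}=e_l\operatorname{sgn}p_l$, with $\operatorname{sgn}0=1$. Then
$$
\|e_{l+1}G_{l+1}-e_lG_l\|\le\|F_l-(\operatorname{sgn}p_l)\,\mathrm{id}\|\le2(1-|p_l|). \tag{5}
$$
So $e_lG_l$ converges in norm to some $G\in\mathcal W$. If $p_l>0$ eventually, the signs are eventually constant, and we choose $e_0$ to make them $1$.

The same estimate, started at layer $n$, shows that $e_le_nG_{n,l}$ converges to some $Q_n$ with $\|Q_n-\mathrm{id}\|\le2\sum_{l\ge n}(1-|p_l|)$. For large $n$ this is less than one, so $Q_n$ is non-constant.

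Now $G=e_nQ_n\circ G_n$. This maps $\mathbb D$ into itself. By the open mapping theorem, it is non-constant if every $F_l$ is. Finally, (2) shows that $F_{s,s}$ is constant only if $\Psi$ is. ∎

## D Proof of Theorem 10

### D.1 Limits of the coefficients

Suppose a polynomially bounded function $r$ has a profile $h$ of degree $\alpha$ at $0$ or at $\infty$. Then, as $s$ tends to that point,
$$s^{-\alpha}r(sZ)\to h(Z)\quad\text{in }L^2. \tag{6}$$
This is dominated convergence. At $0$, use a bound $|r(z)|\le C|z|^\alpha(1+|z|)^n$. At $\infty$, use $|r(z)|\le C(1+|z|)^\alpha$.

If instead $r$ vanishes on $(-\varepsilon,\varepsilon)$ but not almost everywhere, Cauchy–Schwarz gives, for each $k$,
$$
\frac{\big(\mathbb E[r(sZ)H_k(Z)]\big)^2}{\mathbb E[r(sZ)^2]}\le\mathbb E\big[H_k(Z)^2\mathbf 1_{|Z|\ge\varepsilon/s}\big]\to0\qquad(s\to0). \tag{7}
$$

If $s_l\to0$, then $\sigma_b=0$ because $v\ge\sigma_b$. Applying (6) or (7) to $\psi$ gives the stated limit of $u_k(s_l)$.

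If $s_l\to\infty$, then $\psi$ is not $o(|z|)$, since that would imply $v(s)=o(s)$. So $\psi$ has a nonlinear profile of degree at least one. The bias is negligible, and (6) again gives the stated limit.

Thus $F_l\to F_{s_*,t_*}$ coefficientwise. The equality $|u_1(s_*)|=1$ requires $s_*=0$ and a linear profile there. Hence $F_{s_*,t_*}\ne\pm\mathrm{id}$ in case (a), and Lemma 3 proves that case.

### D.2 A linear profile at the origin

In case (b), $\sigma_b=0$ and $p_l\to1$. If $\Lambda<\infty$, apply Theorem 8. Suppose $\Lambda=\infty$. For large $l$, write
$$F_l=p_l\,\mathrm{id}+(1-p_l)R_l,\qquad R_l\in\mathcal W.$$
Since $R'(0)=0$, Lemma 3 with $\gamma_l=1-p_l$ reduces the proof to showing that $R_l\to R$ coefficientwise.

Let $r_k(s)=\mathbb E[r(sZ)H_k(Z)]$ and $w_k(s)=r_k(s)/\big(\sum_{j\ne1}r_j(s)^2\big)^{1/2}$. The linear term of $\psi$ affects only the coefficient of $H_1$, so
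$$R_l(\rho)=\kappa_l\sum_{k\ne1}w_k(s_l)w_k(t_l)\rho^k,\qquad\kappa_l=\frac{\sqrt{\nu(s_l)\nu(t_l)}}{1-p_l}.$$
By (3), $\kappa_l\le1$. If $r$ vanishes near $0$, then (7), used for $k$ and for $1$, gives $w_k(s)\to0$. Hence $R_l\to0$.

Otherwise $r$ has a profile $h$, necessarily of degree $\alpha>1$. By (6),
$$w_k(s)\to\frac{h_k}{\big(\sum_{j\ne1}h_j^2\big)^{1/2}},\qquad\nu(s)\sim Cs^{2\alpha-2}\quad\text{with }C>0.$$
Also $1-p_l\sim(\nu(s_l)+\nu(t_l))/2$. It therefore suffices to prove $s_l/t_l\to1$, which gives $\kappa_l\to1$.

We have $v(s)/s\to\sigma_w|a|$ as $s\to0$. This limit is at most one because $s_l\to0$. If it were less than one, both norms would decay geometrically and $\Lambda$ would be finite. So $s_{l+1}/s_l\to1$ and $t_{l+1}/t_l\to1$. Moreover,
$$(v^2)'(s)=s^{-1}\mathbb E\big[(Z^2-1)|\Psi(sZ)|^2\big]\sim2s,$$
so $v$ is increasing on some interval $(0,\varepsilon)$.

Choose $n$ such that both norms lie in this interval from layer $n$ onwards. Then choose $m$ with $s_{n+m}\le t_n$ and $t_{n+m}\le s_n$. Monotonicity gives $s_{l+m}\le t_l$ and $t_{l+m}\le s_l$ for all $l\ge n$. Therefore
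$$\frac{s_{l+m}}{s_l}\le\frac{t_l}{s_l}\le\frac{t_l}{t_{l+m}},$$
and both outer terms tend to one.

### D.3 Collinear orbits

Suppose $F_{s,t}(1)=-1$ for some $s,t>0$. Equality in Cauchy–Schwarz gives $\psi(cz)=-\kappa\psi(z)$ almost everywhere, for some $c,\kappa>0$.

If $\psi$ has a profile $h$ at $0$, then $c^\alpha h=-\kappa h$, which is impossible. If $\psi$ vanishes near $0$, the relation forces $\psi=0$ almost everywhere, directly if $c=1$ and by iteration otherwise. This is also impossible.

So a collinear orbit never passes from $1$ to $-1$, and $\rho_l$ converges. ∎

## E Proof of Proposition 11

Both examples have $\sigma_b=0$. They are log-periodic, like the activation of Wolinski and Arbel (2022).

**Period two.** Take $\psi(z)=z\cos(\log|z|)$ and $c=e^\pi$, and choose $\sigma_w$ so that $v(1)=1$. Then $\psi$ is odd and $\psi(cz)=-c\psi(z)$. Hence $\mathbf g$ exchanges $(1,c,1)$ and $(1,c,-1)$.

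**No limit.** Take $\psi(z)=|z|\cos(\omega\log|z|)$ and $\sigma_w^2=2e^{1/\omega}$, with $\omega$ large. For $j=1,2$, put $A_j=\mathbb E|Z|^{j(1+i\omega)}$. The formula
$$\mathbb E|Z|^w=2^{w/2}\,\Gamma\big((w+1)/2\big)/\sqrt\pi$$
shows that $A_j\ne0$, and that $A_j$ decays exponentially as $\omega\to\infty$.

With $\xi_l=\omega\log s_l$ and $q_l=|u_0(s_l)|^2$, direct computation gives
$$\xi_{l+1}-\xi_l=\frac12+\frac\omega2\log\big(1+\operatorname{Re}(e^{2i\xi_l}A_2)\big),\qquad q_l=\frac{2|A_1|^2\cos^2(\xi_l+\arg A_1)}{1+\operatorname{Re}(e^{2i\xi_l}A_2)}.$$
For large $\omega$, the increments lie in $[1/4,3/4]$. So $\xi_l+\arg A_1$ comes within $3/8$ of every sufficiently large multiple of $\pi/2$. Writing $\eta=|A_1|^2$, we obtain
$$q_l\le3\eta,\qquad\liminf q_l\le\eta/2,\qquad\limsup q_l\ge3\eta/2.$$

Enlarge $\omega$ so that $\eta<1/36$. Since $\psi$ is even and $s_l=t_l$,
$$q_l\le\rho_{l+1}\le q_l+(1-q_l)\rho_l^2\le3\eta+(1-3\eta)\rho_l^2.$$
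The last map is increasing on $[0,1)$ and attracts that interval to $3\eta/(1-3\eta)\le6\eta$. Hence $\limsup\rho_l\le6\eta$, and
$$\liminf\rho_l\le\eta/2+36\eta^2<3\eta/2\le\limsup\rho_l.\qquad∎$$

## F The ELU and GELU

### F.1 Common facts

For $z>0$, let $m(z)=(\psi(z)^2+\psi(-z)^2)/(2z^2)$, and put $M(s)=\mathbb E[Z^2m(s|Z|)]$. Then
$$v(s)^2/s^2=\sigma_w^2M(s)+\sigma_b^2/s^2. \tag{8}$$
For the ELU, $m(z)=\frac12+\frac12\big((1-e^{-z})/z\big)^2$, so $M$ decreases strictly from $1$ to $1/2$. For the GELU, $m(z)=\frac12-\Phi(z)\Phi(-z)$, so $M$ increases strictly from $1/4$ to $1/2$.

The following facts hold for both activations.

**(i)** The even part of $\psi$ is strictly increasing in $|z|$ and vanishes at $0$. The odd part has the sign of $z$. So the coefficients of $H_0,H_1,H_2$ in $\psi(sZ)$ are positive. In particular, $p_l>0$.

**(ii)** The profile at infinity is the ReLU, whose correlation map has derivative $1$ at $1$. The proof of Corollary 6(a) gives $\tau(F_{\infty,\infty})=1$.

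**(iii)** If $\sigma_b=0$, then $\chi(s)>1$. To see this, restrict $z\mapsto\psi(sz)$ and $z\mapsto\psi(-sz)$ to $z\ge0$ and extend each to an odd function. The Gaussian Poincaré inequality says that $\mathbb E f(Z)^2\le\mathbb E f'(Z)^2$ for odd $f$, with equality only for linear $f$. Adding the two inequalities gives $\mathbb E\psi(sZ)^2<s^2\mathbb E\psi'(sZ)^2$. With (i), this places $\tau(F_{s,s})$ in $(0,1)$.

**(iv)** If $\sigma_b=0$, then $\nu(s)\le3s^2$. Indeed, $|\psi(z)-\psi'(0)z|\le z^2/2$ and $M\ge1/4$.

### F.2 ELU

If $\sigma_w^2\ge2$, then $v(s)>s$ everywhere by (8). Both norms diverge, and (ii) applies.

If $\sigma_b=0$ and $\sigma_w<1$, the norms decay geometrically. If $\sigma_b=0$ and $\sigma_w=1$, they decrease to zero. In that case $1-m(z)\sim z/2$, so dominated convergence gives $1-M(s)\sim s\sqrt{2/\pi}$. Hence $1/s_{l+1}-1/s_l\to1/\sqrt{2\pi}$ and $s_l\sim\sqrt{2\pi}/l$. In both cases, (iv) gives $\Lambda<\infty$, and $G$ is non-constant by (i).

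For all other parameters, (8) decreases strictly through the value one. So $v$ has a unique positive fixed point $s_*$, and neither $0$ nor $\infty$ can be a limit. By Theorem 4, both norms tend to $s_*$. There,
$$\chi(s_*)=\tfrac12\sigma_w^2\big(1+\mathbb Ee^{-2s_*|Z|}\big).$$
This is less than one if $\sigma_w^2\le1$.

If $1<\sigma_w^2<2$, then $s_*$ increases continuously and without bound as $\sigma_b$ grows. So $\chi(s_*)$ decreases strictly from a value above one, by (iii), towards $\sigma_w^2/2<1$. Its crossing of one defines $\sigma_c$. Corollary 6 and (i) complete the table.

### F.3 GELU

Let $\sigma_b=0$. By (8), a norm below $s_c$ decays geometrically, and a norm above $s_c$ diverges. The first row follows from (i), (iv) and Theorem 8, and the last row from (ii).

In the second row, $s_*=0$ and $t_*\in\{s_c,\infty\}$. The profile at zero is linear, so $F_{0,t_*}(\rho)=c\rho$ with $|c|<1$. The limit is therefore $0$.

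In the third row, use (iii) if $t_0=s_c$. Otherwise $t_*=\infty$. Then $F_{s_c,\infty}(0)>0$, and $F_{s_c,\infty}(1)<1$ because the GELU is not a multiple of the ReLU. Hence $\tau\in(0,1)$.

Now let $\sigma_b>0$. The limiting norms are positive, so Theorem 10(a) applies. The first component of $u_0(s_*)$ is $\sigma_b/s_*$. If $s_*\ne t_*$, the two unit coefficient vectors therefore differ, and $F_{s_*,t_*}(1)<1$. As $F_{s_*,t_*}(0)>0$, we again have $\tau\in(0,1)$.

For the final claim, write
$$s^2-v(s)^2=(1-\sigma_w^2/2)s^2+\sigma_w^2P(s)-\sigma_b^2,\qquad P(s)=\mathbb E[s^2Z^2\Phi(sZ)\Phi(-sZ)].$$
The function $P$ is positive and tends to zero at infinity, by bounded convergence. Choose $0<\sigma_b^2<2P(1)$ and then $S>1$ with $2P(S)<\sigma_b^2$.

For $\sigma_w^2$ slightly below $2$, we have $v(1)<1$, $v(S)>S$, and $v(s)<s$ for all large $s$. These conditions persist under small changes of the hyperparameters. Since $v$ is increasing, it preserves $(0,1]$ and $[S,\infty)$. Norms starting in these two intervals have distinct finite limits.

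### F.4 Positive definiteness of the limit

In the first row of either table, take $s_0=t_0$. Each $F_l$ has nonnegative coefficients, and the first three are positive by (i). By induction, $G_l$ has positive coefficients in degrees $0,\dots,2^l$ for $l\ge1$.

Coefficientwise, $G_{l+1}\ge p_lG_l$, and $\prod p_l>0$. So every coefficient of $G$ is positive. The kernel $G(\mathbf y^\top\mathbf y')$ on unit vectors is continuous because $G\in\mathcal W$.

Suppose $\sum_{i,j}c_ic_jG(\mathbf y_i^\top\mathbf y_j)=0$ for distinct unit vectors $\mathbf y_i$. Then $\sum_ic_i\mathbf y_i^{\otimes k}=0$ for every $k\ge0$. Polynomial interpolation gives $c_i=0$ for all $i$. ∎

## G Proof of Theorem 14

Gaussian integration by parts gives $\sqrt k\,u_k(s)=s\,\mathbb E[\Psi'(sZ)H_{k-1}(Z)]/v(s)$. This recovers the formula for $\lambda_3$ of Tsuchida et al. (2021), together with a bound:
$$F_{s,t}'(\rho)=\frac{st\,\sigma_w^2\,\mathbb E[\psi'(sZ_1)\psi'(tZ_2)]}{v(s)v(t)},\qquad\|F_{s,t}'\|\le\sqrt{\chi(s)\chi(t)}.$$
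The continuity argument of §3, applied to $\Psi'$, shows that $F_{s,t}'$ is norm-continuous in $(s,t)$.

With $x_j=G_j(x)$, recursion (1) becomes
$$
\Theta_{l+1}(x)=F_l'(x_l)\Theta_l(x)+x_{l+1},\qquad\Theta_l(x)=\sum_{j=0}^lx_jG_{j,l}'(x_j). \tag{9}
$$
Using this on the diagonal gives $N_l=\Theta_l/D_l$, where
$$D_l^2=\Big(\sum_{j=0}^l\prod_{i=j}^{l-1}\chi(s_i)\Big)\Big(\sum_{j=0}^l\prod_{i=j}^{l-1}\chi(t_i)\Big).$$
The chain rule and Cauchy–Schwarz yield
$$
1\le\sum_{j=0}^l\|G_{j,l}'\|\le D_l. \tag{10}
$$

### G.1 Part (a)

Fix $j$. By Theorem 8(a), started at layer $j$, every coefficientwise limit of $G_{j,l}$ is constant. Hence $G_{j,l}'\to0$ locally uniformly on $\mathbb D$. For any fixed $n$, we may therefore discard the terms $j<n$ of the sum in (9).

Put $y_j=G_j(y)$. The distances $d(x_j,y_j)$ are nonincreasing; call their limit $\delta$.

**Case $\delta=0$.** By (10), the function
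$$z\mapsto D_l^{-1}\sum_{j=n}^lG_{n,j}(z)\,G_{j,l}'\big(G_{n,j}(z)\big)$$
belongs to $\mathcal W$. By Schwarz–Pick, its values at $x_n$ and $y_n$ differ by at most $d(x_n,y_n)$. So $\limsup_l|N_l(x)-N_l(y)|\le d(x_n,y_n)$, and we let $n\to\infty$.

**Case $\delta>0$.** Since $x_j-y_j\to0$, we must have $|x_j|\to1$ and $y_j/x_j\to1$. We claim that
$$
\eta_n:=\sup_{l\ge j\ge n}\left|\frac{y_jG_{j,l}'(y_j)}{x_jG_{j,l}'(x_j)}-1\right|\to0, \tag{11}
$$
the denominators being nonzero for large $n$. Given (11), equations (9) and (10) imply $\limsup_l|N_l(x)-N_l(y)|\le\eta_n$, which finishes the proof.

To prove (11), take any indices $l_m\ge j_m\to\infty$. It suffices to find a subsequence along which the ratio of derivatives is defined and tends to one. We rescale at the boundary, a classical device in iteration theory (Pommerenke 1979).

Put $a_m=|x_{j_m}|$ and $b_m=|y_{j_m}|$. For large $m$, choose signs so that $f_m(z)=\pm G_{j_m,l_m}(\pm z)$ sends $a_m$ to $|x_{l_m}|$ and $b_m$ to $|y_{l_m}|$. Define
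$$\varphi_m(\zeta)=\frac{1-f_m\big(1-(1-a_m)\zeta\big)}{1-f_m(a_m)},\qquad\zeta_m=\frac{1-b_m}{1-a_m}.$$
These functions are holomorphic on discs that exhaust the right half-plane. They have positive real part, are real on the real axis, and fix $1$. By Montel's theorem, a subsequence converges locally uniformly to a self-map $\varphi$ of the half-plane with the same properties.

Both $d(a_m,b_m)$ and $d(f_m(a_m),f_m(b_m))$ tend to $\delta$, and all four points tend to $1$. Along a further subsequence, each of $\zeta_m$ and $\varphi_m(\zeta_m)$ therefore tends to $e^{2\delta}$ or $e^{-2\delta}$. So $\varphi$ preserves the hyperbolic distance between two distinct points, and it is an automorphism by Schwarz–Pick. As it is real and fixes $1$, it is either $\zeta$ or $1/\zeta$.

We exclude the second possibility. For any $f\in\mathcal W$ and $0\le z\le a<1$, termwise comparison gives
$$1-f(z)=(1-\|f\|)+\sum_k|f_k|\big(1-(\operatorname{sgn}f_k)z^k\big)\ge\tfrac12\big(1-f(a)\big).$$
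Hence $\varphi\ge1/2$ on $[1,\infty)$, and so $\varphi(\zeta)=\zeta$. It follows that
$$\frac{G_{j_m,l_m}'(y_{j_m})}{G_{j_m,l_m}'(x_{j_m})}=\frac{\varphi_m'(\zeta_m)}{\varphi_m'(1)}\to1,$$
which proves (11).

### G.2 Part (b)

The multiplier in (9) tends to $\lambda_3$ and the additive term tends to $\tau$. By Proposition 2, $\lambda_3\in(-1,1]$. If $\lambda_3<1$, the recursion gives $\Theta_l\to\tau/(1-\lambda_3)$.

If $\lambda_3=1$, then $\tau=\pm1$. Fix $C>0$. For large $l$, the update raises $\tau\Theta_l$ by at least $1/2$ whenever it lies in $[-C,C]$, and it preserves $[C,\infty)$. So $|\Theta_l|<C$ for only finitely many $l$.

### G.3 Part (c)

We have $|x_l|\to|G(x)|<1$, so the points $x_l$ stay in a compact subset of $\mathbb D$. By (5) and Cauchy's estimate, $\sum_l|F_l'(x_l)-\operatorname{sgn}p_l|<\infty$. Thus $\theta_l=e_l\Theta_l(x)$ satisfies
$$\theta_{l+1}=(1+\varepsilon_l)\theta_l+G(x)+o(1),\qquad\sum_l|\varepsilon_l|<\infty.$$
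Choose $n$ with $|\varepsilon_l|<1/2$ for $l\ge n$. The products $\Pi_l=\prod_{i=n}^{l-1}(1+\varepsilon_i)$ converge to some $\Pi>0$. The increments of $\theta_l/\Pi_l$ tend to $G(x)/\Pi$, and averaging them gives $\theta_l/l\to G(x)$. ∎
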